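# Notes on a short privacy proof for shuffled bit flipping

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

In the basic mix-net protocol for counting, each of $n$ users flips a private bit with probability $q\le 1/2$ and hands the result to a shuffler. The measurement error grows with $q$, so the constants in the privacy condition matter. The central result of Zhilyaev's notes [1, Proposition 4.5] says that this protocol is $(\epsilon,\delta)$-differentially private whenever

$$q\ \ge\ \frac{3\ln\frac2\delta}{n\,[1-e^{-\epsilon}]^2}+\frac{4}{n\,[1-e^{-\epsilon}]}. \tag{1.1}$$

The argument in [1] first treats the collection of $n$ zero bits. It then transfers both the privacy loss and the tail bounds to an arbitrary collection, which takes several pages. The other well-known analyses [2, 3, 4] split each report into a mixture and reveal part of the mixture to the adversary. The shortest one we know, [3, Theorem 3.1], assumes $\epsilon\le1$ and $(n-1)q\ge\max\{14\ln(2/\delta)/\epsilon^2,\ 27/\epsilon\}$, so it does not give (1.1).

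The proof below uses neither a comparison collection nor a mixture. We fix the outcome and let the number of set bits vary. The steps are these.

- A collection has two kinds of neighbors, with one more or one fewer set bit. Their likelihood ratios $u$ and $v$ satisfy a linear identity, and also $uv\le1$.
- These two facts give, for every collection, every neighbor and every outcome $s$,
$$\frac{P(s\mid\text{collection})}{P(s\mid\text{neighbor})}\ \ge\ 1-\frac{|s-\mu|}{nq},$$
where $\mu$ is the expected outcome for the collection.
- One Chernoff bound then proves (1.1) for all $\epsilon>0$, in two-sided point-wise form and with $2$ in place of $4$.
- The general bound for indicator vector histograms, [1, Proposition 5.1], follows by applying this to two coordinates.

The proof of (1.1) occupies Sections 3.1 and 3.2. It uses two textbook facts, both proved in the appendix, and no result of [1]. Section 3.3, which the proof does not need, shows that the same two lemmas also give the optimal exponential rate of $\delta$.

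## 2 Privacy definitions and two standard facts

Throughout, $\epsilon>0$ and $0<\delta<1$. Two datasets are **neighbors** if they differ in exactly one record. For an algorithm with finitely many outcomes, $P_{\mathbf x}$ denotes the distribution of the outcome on the dataset $\mathbf x$.

**Definition.** The algorithm is $(\epsilon,\delta)$-**differentially private** if, for all neighbors $\mathbf x,\mathbf x'$ and every set $Z$ of outcomes,

$$P_{\mathbf x}(Z)\le e^\epsilon P_{\mathbf x'}(Z)+\delta. \tag{2.1}$$

**Definition.** The algorithm is **point-wise $(\epsilon,\delta)$-indistinguishable** if, for all neighbors $\mathbf x,\mathbf x'$, the set

$$G=\{s:\ e^{-\epsilon}P_{\mathbf x'}(s)\le P_{\mathbf x}(s)\le e^{\epsilon}P_{\mathbf x'}(s)\}$$

has $P_{\mathbf x}(G)\ge1-\delta$.

The second property implies the first, because $P_{\mathbf x}(Z)\le P_{\mathbf x}(Z\cap G)+\delta\le e^\epsilon P_{\mathbf x'}(Z)+\delta$. Both notions appear in [1], so we prove the stronger one for the single bit protocol.

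**Fact 2.1** (log-concavity; see [5]). *If $f$ is the probability mass function of a sum of independent bits with success probabilities in $(0,1)$, then $f(s)f(s-2)\le f(s-1)^2$ for every integer $s$.*

**Fact 2.2** (Chernoff bound). *Let $F_1,\dots,F_n$ be independent bits of mean $q>0$, and let $\sigma_1,\dots,\sigma_n\in\{-1,1\}$. For $0\le t\le nq$,*

$$\mathsf P\Big[\Big|\sum_i\sigma_i(F_i-q)\Big|>t\Big]\le2e^{-t^2/(3nq)}.$$

## 3 The single bit protocol

Let $0<q\le1/2$, and put

$$p=1-q,\qquad c=\frac1q-\frac1p,\qquad\text{so that }\ 0\le c\le\frac1q .$$

User $i$ holds $x_i\in\{0,1\}$ and reports $x_i+\sigma_iF_i$. Here $\sigma_i=1-2x_i$, and the flip indicators $F_i$ are independent bits of mean $q$. Given their sum $S$, the shuffled reports are uniformly arranged whatever the data. We may therefore take $S$ as the outcome.

The distribution of $S$ depends only on the number $k$ of set bits in the collection. Call it $P_k$; it is positive on $\{0,\dots,n\}$. Its mean is $\mu_k=kp+(n-k)q$, and

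$$S-\mu_k=\sum_{i=1}^n\sigma_i(F_i-q). \tag{3.1}$$

### 3.1 The two neighbors of a collection

Fix $k,s\in\{0,\dots,n\}$ and write

$$u=\frac{P_{k+1}(s)}{P_k(s)},\qquad v=\frac{P_{k-1}(s)}{P_k(s)}.$$

If $k=0$ or $k=n$, one of these is undefined, and we set it equal to the reciprocal of the other. Its coefficient in (3.2) is then zero.

**Lemma 3.1.**

$$(n-k)(u-1)+k(1-v)=c\,(s-\mu_k). \tag{3.2}$$

*Proof.* Fix a vector of unshuffled reports. Changing $x_i$ multiplies the probability of this vector by $p/q$ if $F_i=1$, and by $q/p$ if $F_i=0$. In both cases the factor equals $1+c(F_i-q)$. Summing over the report vectors with sum $s$ and dividing by $P_k(s)$ gives

$$c\,\mathbb E[F_i-q\mid S=s]=\begin{cases}u-1&\text{if }x_i=0,\\ v-1&\text{if }x_i=1.\end{cases}$$

Multiply by $\sigma_i$, add over $i$, and use (3.1). □

**Lemma 3.2.** $uv\le1$.

*Proof.* We may assume $0<k<n$. Let $f$ be the distribution of the sum reported by $k-1$ set bits and $n-k-1$ zero bits. Appending two users who hold $00$, $01$, $10$ or $11$ gives

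$$\begin{pmatrix}P_{k-1}(s)&P_k(s)\\P_k(s)&P_{k+1}(s)\end{pmatrix}
=\begin{pmatrix}p&q\\q&p\end{pmatrix}
\begin{pmatrix}f(s)&f(s-1)\\f(s-1)&f(s-2)\end{pmatrix}
\begin{pmatrix}p&q\\q&p\end{pmatrix}.$$

Taking determinants and using Fact 2.1,

$$P_k(s)^2\,(uv-1)=(p-q)^2\,[f(s)f(s-2)-f(s-1)^2]\le0.\qquad\square$$

**Corollary 3.1.** *For all $k,k',s\in\{0,\dots,n\}$ with $|k-k'|=1$,*

$$\frac{P_k(s)}{P_{k'}(s)}\ \ge\ 1-\frac{|s-\mu_k|}{nq}. \tag{3.3}$$

*Proof.* We have $u-1\ge1-1/u$ because $u+1/u\ge2$, and $1-v\ge1-1/u$ by Lemma 3.2. So (3.2) gives

$$n\,(1-1/u)\le c\,(s-\mu_k)\le|s-\mu_k|/q,$$

which is (3.3) for $k'=k+1$. Likewise $v-1$ and $1-u$ are both at least $1-1/v$. The negative of (3.2) then gives $n(1-1/v)\le c(\mu_k-s)$, and (3.3) follows for $k'=k-1$. □

### 3.2 Bounding the privacy loss

**Proposition 3.1.** *The single bit protocol is point-wise $(\epsilon,\delta)$-indistinguishable, and hence $(\epsilon,\delta)$-differentially private, whenever*

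$$\frac12\ \ge\ q\ \ge\ \frac{3\ln\frac2\delta}{n\,[1-e^{-\epsilon}]^2}+\frac{2}{n\,[1-e^{-\epsilon}]}. \tag{3.4}$$

*In particular, this holds under (1.1).*

*Proof.* Let the two neighbors have $k$ and $k'$ set bits. Put $\eta=1-e^{-\epsilon}$ and $t=nq\eta-1$. By (3.4), $0\le t\le nq$ and

$$t^2\ \ge\ nq\,(nq\eta^2-2\eta)\ \ge\ 3nq\ln\tfrac2\delta .$$

By (3.1) and Fact 2.2, an outcome $s$ drawn from $P_k$ satisfies $|s-\mu_k|\le t$ with probability at least $1-\delta$. Since $|\mu_k-\mu_{k'}|=p-q\le1$, such an $s$ lies within $nq\eta$ of both means. By (3.3), both $P_k(s)/P_{k'}(s)$ and $P_{k'}(s)/P_k(s)$ are then at least $1-\eta=e^{-\epsilon}$. □

This completes the proof of the main result. Its ingredients have the following precedents.

Writing a shuffled likelihood ratio as a conditional expectation is standard; see [6, Lemma 4.2]. Identity (3.2) is a form of the three-term recurrence for Krawtchouk polynomials. Through the symmetry $\binom nkP_k(s)=\binom nsP_s(k)$, it is equivalent to the recurrence in $s$ that [1, Lemma 7.1] proves by induction. Log-concavity is also used in [1], to show that the privacy loss is monotone in $s$.

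Pairing a recurrence with an inequality such as $uv\le1$ is a classical way to bound ratios of Bessel functions [7], and those bounds underlie the privacy analysis of Skellam noise [8]. For general sums of independent bits, Pitman [9] bounds ratios of consecutive probabilities by a different route, through Darroch's theorem on the mode.

The simplification here comes from running the recurrence in $k$ instead of $s$. Its unknowns are then the privacy loss ratios themselves. Its weights $n-k$ and $k$ add up to $n$, so one inequality covers all collections and no extremal collection has to be found.

### 3.3 Improvement for small δ

Keeping the two terms of (3.2) separate gives a better exponent.

**Proposition 3.2.** *Let $J=1-(1+\epsilon)e^{-\epsilon}$. The single bit protocol is point-wise $(\epsilon,\delta)$-indistinguishable whenever $\delta\ge(1+e^\epsilon)\,e^{-nqJ}$.*

*Proof.* For $k<n$, let $B=\{s:P_{k+1}(s)>e^\epsilon P_k(s)\}$. On $B$ we have $u>e^\epsilon$, and so $v<e^{-\epsilon}$ by Lemma 3.2. By (3.2) and $0\le c\le1/q$, every $s\in B$ satisfies

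$$s-\mu_k\ \ge\ T:=q(n-k)(e^\epsilon-1)+qk(1-e^{-\epsilon}).$$

Apply Markov's inequality to (3.1), using $\mathbb E\,e^{\lambda(F_i-q)}\le\exp[q(e^\lambda-1-\lambda)]$ with $\lambda=\pm\epsilon$:

$$P_k(B)\le e^{-\epsilon T}\,\mathbb E\,e^{\epsilon(S-\mu_k)}
\le\exp\Big[-q(n-k)\int_0^\epsilon ye^{y}\,dy-qk\int_0^\epsilon ye^{-y}\,dy\Big]\le e^{-nqJ}.$$

The last step holds because the second integral equals $J$ and the first is larger.

With the flips held fixed, changing one input bit moves $S$ by one. The same estimate therefore gives $P_{k+1}(B)\le e^\epsilon e^{-nqJ}$. Exchanging the symbols $0$ and $1$ gives the corresponding bounds for the neighbor with $k-1$ set bits.

So for any neighbors $k,k'$, the sets $\{P_{k'}>e^\epsilon P_k\}$ and $\{P_k>e^\epsilon P_{k'}\}$ have $P_k$-probability at most $e^{-nqJ}$ and $e^\epsilon e^{-nqJ}$ respectively. Add the two. □

Shvets [10, Section 1.2 and Theorem 3.3] shows that when $n\to\infty$ and $nq\to\lambda$, the smallest $\delta$ valid in (2.1) converges. For fixed $\epsilon$ and large $\lambda$, the limit has order $\lambda^{-3/2}e^{-\lambda J}$. Hence the rate $J$, which Proposition 3.2 gives at every finite $n$, cannot be increased.

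## 4 The indicator vector protocol

Now each of $n$ users holds one of the one-hot vectors $e_1,\dots,e_d\in\{0,1\}^d$. Another $m$ fake one-hot vectors are drawn uniformly, independently of the data. Every bit of these $n+m$ records is flipped independently with probability $q\le1/2$. As in [1, Section 5.2], the outcome is the **histogram** formed by the $d$ coordinate sums of the flipped records.

**Proposition 4.1.** *The histogram is $(\epsilon,\delta)$-differentially private whenever*

$$q\ \ge\ \frac{3\ln\frac4\delta}{(n+m)\,[1-e^{-\epsilon/2}]^2}+\frac{2}{(n+m)\,[1-e^{-\epsilon/2}]}. \tag{4.1}$$

*For each fixed choice of the fake records, it is also point-wise $(\epsilon,\delta)$-indistinguishable.*

*Proof.* Fix the fake records. The $d$ coordinate sums are then independent runs of the single bit protocol on $n+m$ bits. Replacing one true record changes one input bit in each of two runs and leaves the other runs alone. The privacy loss ratio is therefore a product of two single bit ratios.

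By Proposition 3.1 with parameters $(\epsilon/2,\delta/2)$, each factor leaves $[e^{-\epsilon/2},e^{\epsilon/2}]$ with probability at most $\delta/2$. A union bound gives the point-wise claim, and hence (2.1), for this choice of fake records. Finally, average (2.1) over the fake records. □

This contains [1, Proposition 5.1], where the last numerator is $4$.

**Remark.** The guarantee concerns the histogram, and it does not extend to the full list of shuffled vectors. To see this, fix $m$ and any constant $C>0$. Take $d=n$ and $q=C/(n+m)$, and let $n\to\infty$. Consider the event that some reported vector begins with $1,0,0$.

- On the dataset $(e_1,e_3,\dots,e_3)$, its probability is at least $p^3\to1$.
- On the neighbor $(e_2,e_3,\dots,e_3)$, its probability is at most $nq^2+m(q+1/d)\to0$.

So (2.1) fails for large $n$. Cheu and Zhilyaev [11] protect the full list by using all-zero fake records, under a condition that counts only the fake records.

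## 5 Appendix: proofs of the standard facts

*Proof of Fact 2.1.* For a sum of $r$ bits, put $\rho(s)=f(s)/f(s-1)$ for $0\le s\le r+1$, so that $\rho(0)=\infty$ and $\rho(r+1)=0$. We show by induction on $r$ that $\rho$ is non-increasing. This is clear for $r=0$.

After adding a bit of mean $\theta$, the new ratio at $1\le s\le r+1$ is

$$\tilde\rho(s)=\frac{(1-\theta)f(s)+\theta f(s-1)}{(1-\theta)f(s-1)+\theta f(s-2)}.$$

A fraction $\frac{a+a'}{b+b'}$ with non-negative entries lies between $\frac ab$ and $\frac{a'}{b'}$. Hence $\rho(s)\le\tilde\rho(s)\le\rho(s-1)$, and $\tilde\rho$ is non-increasing too.

For $2\le s\le r$, the claimed inequality is $\rho(s)\le\rho(s-1)$. For other $s$, its left side is zero. □

*Proof of Fact 2.2.* For $|y|\le1$, the power series gives $e^y\le1+y+(e-2)y^2\le1+y+\frac34y^2$. Each term of $W=\sum_i\sigma_i(F_i-q)$ has mean zero, variance at most $q$, and absolute value at most $1$. So for $|\lambda|\le1$,

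$$\mathbb E\,e^{\lambda W}\le\big(1+\tfrac34\lambda^2q\big)^n\le e^{3\lambda^2nq/4}.$$

Markov's inequality with $\lambda=\pm2t/(3nq)$ bounds each tail by $e^{-t^2/(3nq)}$. □

## References

[1] M. Zhilyaev. *Notes.* Manuscript, August 25, 2020.

[2] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. *Distributed Differential Privacy via Shuffling.* EUROCRYPT 2019. arXiv:1808.01394.

[3] B. Balle, J. Bell, A. Gascón, K. Nissim. *The Privacy Blanket of the Shuffle Model.* CRYPTO 2019. arXiv:1903.02837.

[4] V. Feldman, A. McMillan, K. Talwar. *Hiding Among the Clones: A Simple and Nearly Optimal Analysis of Privacy Amplification by Shuffling.* FOCS 2021. arXiv:2012.12803.

[5] Y. H. Wang. *On the number of successes in independent trials.* Statistica Sinica 3 (1993), 295–312.

[6] A. Shvets. *Fixed-Composition Shuffle Asymptotics in the Full-Support Gaussian Regime.* arXiv:2602.09029, version of July 2026.

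[7] J. Segura. *Bounds for ratios of modified Bessel functions and associated Turán-type inequalities.* J. Math. Anal. Appl. 374 (2011), 516–528.

[8] F. Valovich, F. Aldà. *Computational Differential Privacy from Lattice-based Cryptography.* arXiv:1710.02036.

[9] J. Pitman. *Probabilistic bounds on the coefficients of polynomials with only real zeros.* J. Combin. Theory Ser. A 77 (1997), 279–303.

[10] A. Shvets. *Minimax Binary Counting under Shuffle Privacy: Poisson Limits and Randomized-Response Optimality.* arXiv:2603.10073, version of October 2026.

[11] A. Cheu, M. Zhilyaev. *Differentially Private Histograms in the Shuffle Model from Fake Users.* arXiv:2104.02739.
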